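# Efficiency limits for ensembles of minimum average variance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble estimator of Yin and Li (2011) recovers the central subspace from a family of transformations of the response. We determine how much worst-case efficiency can be gained by choosing this family well. We consider structural dimension one, bounded predictors and a conditionally normal $s$-dimensional response. The transformations may be any functions of polynomial growth, chosen with knowledge of the model and held fixed as the sample size grows. For $s=1$, the worst-case asymptotic efficiency of the best ensemble is exactly $36\sqrt3(4\pi-3\sqrt3)/(10\pi-3\sqrt3)^2\approx0.668$. For $s\ge2$ it is exactly $(3/4)^{s/2+2}$ if the conditional covariance has constant determinant, and zero without that restriction. The two positive values are approached by characteristic functions with explicit frequency distributions. If the observations may also be weighted by a function of the index, the worst-case efficiency for $s\ge2$ lies between $(3/4)^{s/2+3}$ and $(3/4)^{(s+1)/2}$, where the worst case also ranges over designs of all dimensions and over linear combinations of the coefficients.

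## 1. Introduction

In sufficient dimension reduction [Li (1991), Cook (1998)] one observes a predictor $X\in\mathbb R^p$ and a response $Y\in\mathbb R^s$, and looks for a matrix $\beta$ such that $Y$ depends on $X$ only through $\beta^\top X$. The smallest possible column space of $\beta$ is the central subspace, and its dimension is the structural dimension. If only $E(Y|X)$ is to be preserved, the target is the central mean subspace. The latter can be estimated by the minimum average variance estimator (MAVE) of Xia et al. (2002), or by its refined version (RMAVE).

Xia (2007) and Wang and Xia (2008) reached the whole central subspace by applying MAVE to kernel functions and to indicators of $Y$. Yin and Li (2011) made this a general method. They draw $f_1,\dots,f_m$ from a sufficiently rich family $\mathfrak F$ and minimize the sum of the MAVE criteria of $f_1(Y),\dots,f_m(Y)$. The method treats scalar and vector responses alike, and its refined version is $\sqrt n$-consistent in structural dimension at most three. Ensembles have since been combined with conditional variance estimation [Fertl and Bura (2021)], responses in metric spaces [Zhang, Xue and Li (2021)] and neural networks [Tang and Li (2024)].

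Yin and Li leave the choice of $\mathfrak F$ as an open problem, and on numerical grounds they favor $\mathfrak F_C=\{e^{\iota t^\top y}\}$. Among $\sqrt n$-consistent estimators the natural criterion is asymptotic variance, and the benchmark is the information bound of Ma and Zhu (2013). We ask how close to this bound the best family can come.

Results on related minimum distance methods might suggest that little is lost. Procedures based on the empirical characteristic function are nearly efficient when their weights are adapted to the distribution being estimated [Feuerverger and McDunnough (1981)]. The ensemble criterion is a kernel scoring rule [see Waghmare and Ziegel (2025)], and for such rules Briol et al. (2019) showed that a suitably scaled Gaussian kernel has dimension-independent efficiency in isotropic normal location and scale models. In a regression, however, one ensemble must serve all the conditional distributions at once. We know of no earlier bound on the resulting loss that holds for all ensembles.

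We find the worst-case loss exactly for single-index models with a conditionally normal response, under conditions (C1)–(C3) below. The ensemble may depend on the model but not on the sample size, in keeping with the order of limits in Yin and Li's theory.

| Response | Worst-case efficiency of the best ensemble | Approached by $\mathfrak F_C$ with |
|---|---|---|
| $s=1$ | $0.668\ldots$ | log-uniform frequencies |
| $s\ge2$, constant $\det\operatorname{var}(Y\mid X)$ | $(3/4)^{s/2+2}$ | widely spread normal frequencies |
| $s\ge2$, no restriction | $0$ | |

Thus $\mathfrak F_C$ is optimal in the worst-case sense, but the optimum decays exponentially with the dimension of the response. The second value is $0.42$ for $s=2$, $0.27$ for $s=5$ and $0.03$ for $s=20$. Weighting the observations does not change the exponential rate, if general designs are allowed and efficiency is measured in the least favorable direction.

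Section 2 derives the asymptotic variance of an ensemble, and Section 3 evaluates it for characteristic functions. Section 4 constructs models in which no ensemble does better. Section 5 treats weights, and Section 6 discusses the scope of the results.

## 2. Asymptotic variance of an ensemble

Write $X=(X^{(1)},Z^\top)^\top$ with $Z\in\mathbb R^{p-1}$ and $p\ge2$. Let $U(\theta)=X^{(1)}+\theta^\top Z$ and $U=U(\theta_0)$. We observe $n$ independent copies of $(X,Y)$ and assume the following.

(C1) *Predictors*: $Z$ is bounded. The index $U$ takes values in $[0,1]$, where it has a positive Lipschitz density. The functions $\nu(u)=E(Z|U=u)$ and $C(u)=\operatorname{var}(Z|U=u)$ are Lipschitz, and $C(u)$ is positive definite.

(C2) *Response*: $Y|X\sim N(\mu(U),\Sigma(U))$, where $(\mu,\Sigma)$ is infinitely differentiable and not constant, and $\Sigma(u)$ is positive definite.

(C3) *Smoothing*: $K$ is a symmetric Lipschitz density with compact support, and $h\propto n^{-1/5}$.

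A *model* is a distribution satisfying (C1) and (C2). Its central subspace, when it exists, is spanned by $(1,\theta_0^\top)^\top$. Let $p_u$ be the density of $Y$ given $U=u$, and let a dot denote differentiation in $u$. Put
$$I(u)=\int \dot p_u^2/p_u,\qquad \mathcal I=E[C(U)I(U)].$$
The matrix $\mathcal I$ is the variance of the efficient score $\{Z-\nu(U)\}\dot p_U(Y)/p_U(Y)$ of Ma and Zhu (2013).

An *ensemble* is a measurable function $f=(f_1,\dots,f_m)^\top:\mathbb R^s\to\mathbb R^m$ of polynomial growth, with $m$ arbitrary. A complex transformation counts as two real ones, and we condition on any random draw of the transformations. Let
$$\eta(u)=E[f(Y)|U=u],\qquad \Gamma(u)=\operatorname{var}[f(Y)|U=u].$$

For given $\theta$, let $w_{ij}$ be proportional to $K[\{U_i(\theta)-U_j(\theta)\}/h]$, with $\sum_iw_{ij}=1$. Let $\hat a_j,\hat b_j\in\mathbb R^m$ be the coefficients of the $w_{ij}$-weighted linear regression of $f(Y_i)$ on $U_i(\theta)-U_j(\theta)$, and let $\hat\varepsilon_{ij}$ be the residuals. The RMAVE ensemble updates the index by minimizing $\sum_{i,j}w_{ij}\hat\varepsilon_{ij}^\top W_j\hat\varepsilon_{ij}$, with $w_{ij}$, $\hat a_j$ and $\hat b_j$ held fixed. Rescaling the index cannot lower this sum, because $\hat b_j$ is already optimal. Hence a direction reproduced by the iteration solves
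$$S_n(\theta):=n^{-1}\sum_{i,j}w_{ij}(Z_i-Z_j)\hat\varepsilon_{ij}^\top W_j\hat b_j=0.\tag{1}$$

Yin and Li's estimator has $W_j=\mathrm{Id}$, apart from trimming, which is unnecessary under (C1). We allow any nonnegative definite $W_j$ that do not depend on $\theta$ and satisfy $\max_j\|W_j-W(U_j)\|=O_P(n^{-1/8})$ for a Lipschitz function $W$. The next result is a vector-valued analogue of the limit theorem of Xia (2006).

**Theorem 2.1.** *Assume (C1)–(C3), and suppose that $\dot\eta^\top W\dot\eta$ is not identically zero. Then (1) has a $\sqrt n$-consistent sequence of roots, and every such sequence satisfies $\sqrt n(\hat\theta-\theta_0)\to N(0,A^{-1}BA^{-1})$ in distribution, where*
$$A=E[C(U)(\dot\eta^\top W\dot\eta)(U)],\qquad B=E[C(U)(\dot\eta^\top W\Gamma W\dot\eta)(U)].$$

*Proof.* Extend $\eta,\nu,C,W$ beyond $[0,1]$ with the same smoothness. Put $\varepsilon_i=f(Y_i)-\eta(U_i)$, $\tilde Z_i=Z_i-\nu(U_i)$, $\Delta=\theta-\theta_0$ and $r_n=n^{-0.39}$. For $x_i=\{U_i(\theta)-t\}/h$, write $[\zeta]=(nh)^{-1}\sum_iK(x_i)\zeta_i$. All orders below are uniform over $|\Delta|\le Mn^{-1/2}$, for fixed $M$, and over $t$ within $O(n^{-1/2})$ of $[0,1]$.

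By Bernstein's inequality on a grid of polynomial size, each kernel average below that involves only predictors is within $O_P(r_n)$ of its mean. Replacing $\theta$ by $\theta_0$ changes that mean by $O(|\Delta|/h)=o(h)$. Hence the matrix $([x^{k+l}])_{k,l=0,1}$ and its inverse are $O_P(1)$, and
$$[\{Z-\nu(t)\}x^l]=O_P(h)\quad(l=0,1,2),\qquad [\{Z-\nu(t)\}Z^\top]=[1]C(t)+O_P(h).\tag{2}$$

Given the predictors, the $\varepsilon_i$ are independent and centered, with uniformly bounded moments of each order. Suppose the coefficients $c_i(\theta,t)$ depend only on the predictors and have Lipschitz constants polynomial in $n$. The Marcinkiewicz–Zygmund inequality for a high moment, again applied on a grid, gives
$$\sup\Big|\sum_ic_i\varepsilon_i\Big|=O_P\Big\{n^{0.01}\sup\Big(\sum_i|c_i|^2\Big)^{1/2}+n^{-1}\Big\}.\tag{3}$$
In particular $[x^l\varepsilon]$ and $[\tilde Z\varepsilon^\top]$ are $O_P(r_n)$, and $[\{\nu(U)-\nu(t)\}\varepsilon^\top]=O_P(hr_n)$.

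Where $K(x_i)\neq0$, Taylor's formula gives
$$f(Y_i)=\eta(t)+hx_i\dot\eta(t)+\varepsilon_i-\dot\eta(t)Z_i^\top\Delta+\tfrac12h^2x_i^2\ddot\eta(t)+O(h^3).$$
Take $t=U_j(\theta)$. It follows that $\hat a_j-\eta(t)$ and $h\{\hat b_j-\dot\eta(t)\}$ are $O_P(r_n)$. The residuals have weighted sum zero, so $Z_j$ may be replaced by $\nu(t)$ in (1). By (2),
$$[\{Z-\nu(t)\}\hat\varepsilon_{\cdot j}^\top]=[\tilde Z\varepsilon^\top]-[1]C(t)\Delta\dot\eta(t)^\top+O_P(hr_n).$$
This is $O_P(r_n)$, while $W_j\hat b_j=(W\dot\eta)(t)+O_P(n^{-1/8})$. Both $hr_n$ and $n^{-1/8}r_n$ are $o(n^{-1/2})$. Therefore
$$S_n(\theta)=n^{-1}\sum_i\tilde Z_i\varepsilon_i^\top c_i(\theta)-A\Delta+o_P(n^{-1/2}),\qquad c_i(\theta)=\sum_jw_{ij}(W\dot\eta)\{U_j(\theta)\}.$$

The $c_i$ have Lipschitz constants $O_P(1/h)$, so (3) allows us to replace $c_i(\theta)$ by $c_i(\theta_0)$. The differences $c_i(\theta_0)-(W\dot\eta)(U_i)$ are uniformly $O_P(1)$. They are uniformly $o_P(1)$ when $U_i$ lies outside a boundary strip of width $O(h)$. Computing the variance given the predictors, we obtain
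$$S_n(\theta)=n^{-1}\sum_i\tilde Z_i\varepsilon_i^\top(W\dot\eta)(U_i)-A\Delta+o_P(n^{-1/2}).$$
The summands are centered and have variance $B$, which gives the limit law.

Finally, $A$ is positive definite. For large $M$, with probability close to one, $\Delta^\top S_n(\theta)<0$ on the sphere $|\Delta|=Mn^{-1/2}$. Brouwer's theorem then gives a root inside it. ∎

The information bound is attainable in these models. If $f$ lists the monomials of degrees one and two, then $\dot p_u/p_u=\dot\eta^\top\Gamma^{-1}(f-\eta)$, and $W=\Gamma^{-1}$ gives $A=B=\mathcal I$. This choice, however, uses a different ensemble $\Gamma(u)^{-1/2}f$ at each $u$.

From now on we study a single ensemble. Thus $W=\omega\,\mathrm{Id}$, where the *weight* $\omega$ is a positive Lipschitz function, equal to $1$ for Yin and Li's estimator. Define
$$\psi_u(y)=\dot\eta(u)^\top\{f(y)-\eta(u)\},\qquad N(u)=\int\psi_u\dot p_u=|\dot\eta(u)|^2,\qquad V(u)=\int\psi_u^2p_u.$$
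Then $A=E(C\omega N)$, $B=E(C\omega^2V)$ and $N^2\le VI$.

**Definition 2.1.** The efficiency $e(f,\omega)$ in a given model is the largest $e$ such that $AB^{-1}A-e\,\mathcal I$ is nonnegative definite. It is zero if $N\equiv0$. We write $e(f)=e(f,1)$.

In words, $e(f,\omega)$ is the smallest efficiency over linear combinations of the components of $\theta_0$.

## 3. Characteristic function ensembles

Let $T_1,T_2,\dots$ be independent draws from a law $F_\tau$. Let $f^{m,\tau}$ consist of $m^{-1/2}\cos(T_k^\top y)$ and $m^{-1/2}\sin(T_k^\top y)$ for $k\le m$. Put
$$e_*(\omega)=\lim_{\tau\to\infty}\lim_{m\to\infty}e(f^{m,\tau},\omega),\qquad \kappa_1=\frac{36\sqrt3\,(4\pi-3\sqrt3)}{(10\pi-3\sqrt3)^2}.$$
For the two choices of $F_\tau$ below, the proof shows that these limits exist almost surely.

**Lemma 3.1.** *If $2c\,\omega N-c^2\omega^2V\ge\kappa I$ on $[0,1]$ for some constants $c$ and $\kappa>0$, then $e(f,\omega)\ge\kappa$.*

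*Proof.* Expanding $(A-cB)B^{-1}(A-cB)\succeq0$ gives $AB^{-1}A\succeq2cA-c^2B\succeq\kappa\mathcal I$. ∎

**Theorem 3.1.** *The following hold in every model.*

*(1) If $s=1$ and $F_\tau$ has density proportional to $1/t$ on $[1/\tau,\tau]$, then $e_*(1)\ge\kappa_1$.*

*(2) If $F_\tau=N(0,\tau^2\mathrm{Id})$ and $\det\Sigma(u)$ is constant, then $e_*(1)\ge(3/4)^{s/2+2}$.*

*(3) If $F_\tau=N(0,\tau^2\mathrm{Id})$ and $\omega=(\det\Sigma)^{1/2}$, then $e_*(\omega)\ge(3/4)^{s/2+3}$.*

*Proof.* Let $k(y)=E\cos(T^\top y)$. As $m\to\infty$, $\psi_u$ tends to the convolution $k*\dot p_u$, centered under $p_u$. By the strong law, Fubini's theorem and bounded convergence, this almost surely holds in $L_2$ of the law of $(U,Y)$. The matrices $A$ and $B$ are continuous under such convergence, and rescaling $\psi$ does not change the efficiency. We may therefore apply the argument of Lemma 3.1 to a rescaled uniform limit of $\psi$ as $\tau\to\infty$. Write $z=\Sigma^{-1/2}(y-\mu)$.

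(1) Here $\dot p_u/p_u=v_1z+v_2(z^2-1)/\sqrt2$ for some $v_1(u),v_2(u)$, and $I=v_1^2+v_2^2$. Integrating $\int\cos\{t(y-y')\}\dot p_u(y')\,dy'$ against $dt/t$ gives the limit
$$\psi_u=v_1\chi(z)-\frac{v_2}{\sqrt2}\{\chi'(z)-\tfrac12\},\qquad \chi(z)=\int_0^\infty\sin(tz)e^{-t^2/2}\,dt.$$
Let $H_l$ be the Hermite polynomials, and put $d_l=E[\chi(z)H_l(z)]=E\chi^{(l)}(z)$ for standard normal $z$. Then
$$d_{2r}=0,\qquad d_{2r+1}=(-1)^r\int_0^\infty t^{2r+1}e^{-t^2}dt=(-1)^rr!/2.\tag{4}$$
Hence $N=v_1^2/2+v_2^2/4$ and $V=b_1v_1^2+b_2v_2^2$, where
$$b_1=\sum_{l\ge1}\frac{d_l^2}{l!}=\frac14\sum_{r\ge0}\frac{r!^2}{(2r+1)!}=\frac{\pi}{6\sqrt3},$$
$$b_2=\frac12\sum_{l\ge1}\frac{d_{l+1}^2}{l!}=\frac18\sum_{r\ge1}\frac{r!^2}{(2r)!}=\frac1{24}+\frac{\pi}{36\sqrt3}.$$
For $c_0=1/\{2(b_1-b_2)\}$ we have
$$c_0-c_0^2b_1=c_0/2-c_0^2b_2=\kappa_1.\tag{5}$$
Thus $2c_0N-c_0^2V=\kappa_1I$.

(2) and (3). Now $k$ is proportional to the $N(0,\tau^{-2}\mathrm{Id})$ density, so the limit is $\psi_u=\dot p_u-\int\dot p_up_u$. We have
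$$\dot p_u/p_u=v^\top z+\tfrac12(z^\top\Xi z-\operatorname{tr}\Xi),\qquad v=\Sigma^{-1/2}\dot\mu,\quad \Xi=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}.$$
Put $\gamma_1=|v|^2$, $\gamma_2=\operatorname{tr}(\Xi^2)/2$ and $\gamma_3=(\operatorname{tr}\Xi)^2$, so that $I=\gamma_1+\gamma_2$. When $z\sim N(0,t\,\mathrm{Id})$, the second moment of this score is $t\gamma_1+t^2\gamma_2+(1-t)^2\gamma_3/4$.

Let $k_r$ be the integral of the $r$th power of the standard normal density on $\mathbb R^s$. Then $k_2^2/k_3=(3/4)^{s/2}$. For $\omega=(\det\Sigma)^{1/2}$,
$$\omega N=k_2\Big(\frac{\gamma_1}2+\frac{\gamma_2}4+\frac{\gamma_3}{16}\Big),\qquad \omega^2V\le k_3\Big(\frac{\gamma_1}3+\frac{\gamma_2}9+\frac{\gamma_3}9\Big).$$
Taking $c=xk_2/k_3$ gives
$$2c\,\omega N-c^2\omega^2V\ge(3/4)^{s/2}\Big\{\Big(x-\frac{x^2}3\Big)\gamma_1+\Big(\frac x2-\frac{x^2}9\Big)\gamma_2+\Big(\frac x8-\frac{x^2}9\Big)\gamma_3\Big\}.$$
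In case (2), $\omega$ is constant and $\gamma_3=0$, and $x=9/4$ makes the first two coefficients equal to $9/16$. In case (3), $x=9/8$ makes the three coefficients $45/64$, $27/64$ and $0$. ∎

The limit in (2) and (3) is the estimating function of the minimum $L_2$-distance estimator. Efficiency calculations of this kind for that estimator are classical [Basu et al. (1998)]. Our main task is to show that no other ensemble has a better worst case.

## 4. Bounds for all ensembles

In this section $X=(U,Z)^\top$ is uniform on the unit square and $\theta_0=0$. Then $e(f)=(\int N)^2/(\int V\int I)$. Suppose that functions $q_u(y)$ satisfy $\iint\psi_uq_u\,dy\,du=\int N\,du$ for every ensemble. The Cauchy–Schwarz inequality gives
$$\sup_fe(f)\le\iint\frac{q_u^2}{p_u}\,dy\,du\Big/\int I\,du.\tag{6}$$
The choice $q_u=\dot p_u$ yields the trivial bound $1$. Better choices come from the fact that
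$$\int\psi_u\dot p_{u'}=\dot\eta(u)^\top\dot\eta(u')\quad\text{is symmetric in }(u,u').\tag{7}$$

**Example 4.1** (A scale model). Let $Y=e^{\lambda U}z$, with $\lambda>0$ and $z$ standard normal. This is Model F of Yin and Li (2011) with a uniform index. For smooth $\alpha$ vanishing at $0$ and $1$, take $q_u=\dot p_u+(\alpha\ddot p_u+\dot\alpha\dot p_u/2)/\lambda$. The added term contributes the integral of the derivative of $\alpha N/(2\lambda)$, which is zero. Since $\dot p_u/p_u=\lambda H_2(z)$ and $\ddot p_u/p_u=\lambda^2(H_4+2H_2)(z)$, the right side of (6) is
$$\int\{1+4\alpha+16\alpha^2+\dot\alpha^2/(4\lambda^2)\}\,du.$$
With $8\alpha(u)=\cosh\{8\lambda(u-\frac12)\}/\cosh(4\lambda)-1$, we find that every ensemble satisfies
$$e(f)\le\frac34+\frac{\tanh(4\lambda)}{16\lambda}.$$

To obtain sharp bounds we use (7) along an orbit of a group of affine maps. The averaging step is borrowed from the Hunt–Stein theory [see Bondar and Milnes (1981)].

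### 4.1. Reduction to a projection

Let $\varphi$ be the standard normal density on $\mathbb R^s$. Let $\mathcal H$ be the Hilbert space of functions $q$ with $\int q=0$ and $\|q\|^2=\int q^2/\varphi<\infty$.

Let $G$ be the group of maps $g(y)=\Lambda y+y_0$, where $\Lambda$ is lower triangular with positive diagonal. Let $G_1$ be the subgroup with $\det\Lambda=1$. Both groups are connected and solvable. They act on functions by $gq=q\circ g^{-1}/\det\Lambda$, and
$$\int(gq)^2/(g\varphi)=\|q\|^2.\tag{8}$$
The infinitesimal generators of $G$ are the linear combinations of
$$P_jq=-\partial q/\partial y_j,\qquad E_{jk}q=-\partial(y_kq)/\partial y_j\quad(k\le j).$$
Those of $G_1$ are the combinations in which the coefficients of the $E_{jj}$ sum to zero. We write $e^{tJ}$ for the one-parameter subgroup with generator $J$.

A *word* over a Lie subgroup of $G$ is a formal linear combination $M$ of products $J_1\cdots J_r$ of its generators, with $r\ge0$. Its *reversal* $M^\vee$ is obtained by replacing each product by $(-1)^rJ_r\cdots J_1$.

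Let $\mathcal O$ be the neighborhood of the identity on which $\Lambda$ and $\Lambda^{-1}$ have operator norm less than $\sqrt2$. If $q\in\mathcal H$ is a polynomial times $\varphi$, then $g\mapsto gq$ is an infinitely differentiable map from $\mathcal O$ to $\mathcal H$.

**Lemma 4.1.** *Let $M$ be a word over a subgroup $G'$, and let $\epsilon>0$. Given finitely many $q\in\mathcal H$ that are polynomials times $\varphi$, there is a finitely supported function $c$ on $G'\cap\mathcal O$ such that each of them satisfies*
$$\Big\|\sum_gc(g)gq-Mq\Big\|<\epsilon,\qquad \Big\|\sum_gc(g)g^{-1}q-M^\vee q\Big\|<\epsilon.$$

*Proof.* Replace each generator $J$ in $M$ by $(e^{tJ}-e^{-tJ})/(2t)$ and expand. Inverting the group elements reverses the order of these factors and changes the sign of each. As $t\to0$, the mixed difference quotients converge in $\mathcal H$ to the corresponding derivatives. ∎

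**Lemma 4.2.** *Let $G'$ be $G$ or $G_1$, and let $J_1,J_2$ be generators of $G'$. Put $a_j=J_j\varphi$, and assume $\mathbf a=(a_1,a_2)\neq0$. Let $\Pi$ be the projection of $\mathcal H^2$ onto the subspace $\mathcal N$ of pairs $(\rho_1,\rho_2)$ such that*
$$\langle\rho_j,Ma_k\rangle=\langle\rho_k,M^\vee a_j\rangle\quad\text{for }j,k\in\{1,2\}\text{ and all words }M\text{ over }G'.\tag{9}$$
*For each $\epsilon>0$ there is a model, with $X$ uniform on the unit square and $p_u\in G'\varphi$ for all $u$, in which*
$$\sup_fe(f)\le\|\Pi\mathbf a\|^2/\|\mathbf a\|^2+\epsilon.$$

*Proof.* Put $\kappa=\|\Pi\mathbf a\|^2/\|\mathbf a\|^2+\epsilon$. Each equation in (9) states orthogonality to one vector of $\mathcal H^2$, namely $Ma_k$ in position $j$ minus $M^\vee a_j$ in position $k$. Thus $\Pi\mathbf a-\mathbf a$ lies in the closed span of these vectors. By Lemma 4.1 there are a finite symmetric set $S\subset G'\cap\mathcal O$ and numbers $c_{jk}(g)$, $g\in S$, such that
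$$c_{jk}(g)=-c_{kj}(g^{-1}),\qquad \sum_j\Big\|a_j+\sum_k\sum_{g\in S}c_{jk}(g)ga_k\Big\|^2<\kappa\|\mathbf a\|^2.\tag{10}$$

A solvable group is amenable as a discrete group. By the theorem of Følner (1955), it therefore has finite nonempty subsets $F$ in which the proportion of elements $\xi$ with $\xi S\not\subset F$ is arbitrarily small. For $\xi\in F$ put
$$q_{\xi j}=a_j+\sum_k\sum_{g\in S:\,\xi g\in F}c_{jk}(g)ga_k.$$
These vectors are bounded independently of $F$, and they agree with those in (10) when $\xi S\subset F$. So we can fix $F$ with
$$\sum_{\xi,j}\|q_{\xi j}\|^2<\kappa|F|\,\|\mathbf a\|^2.\tag{11}$$

We now construct the model. Choose disjoint intervals $[u_{\xi j},u_{\xi j}+l]\subset[0,1]$ for $\xi\in F$ and $j=1,2$. Choose a smooth path $g_u$ in $G'$ that equals $\xi$ on the two intervals labeled by $\xi$. Let $\zeta\not\equiv0$ be smooth with support in $(0,l)$, and put $\zeta_r(t)=r^{-1/2}\zeta(t)\sin(rt)$. As $r\to\infty$, we have $\sup|\zeta_r|\to0$ and $\int\dot\zeta_r^2\to\infty$.

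Outside the intervals, let $p_u=g_u\varphi$ and $q_u=\dot p_u$. For $u=u_{\xi j}+t$ with $0\le t\le l$, let
$$p_u=\xi e^{\zeta_r(t)J_j}\varphi,\qquad q_u=\dot p_u+\sum_k\sum_{g\in S:\,\xi g\in F}c_{jk}(g)\,\dot p_{u_{\xi g,k}+t}.$$
This model satisfies (C2). By (7), for any ensemble,
$$\iint\psi_uq_u-\int N=\int_0^l\sum_{\xi,j,g,k}c_{jk}(g)\,\dot\eta(u_{\xi j}+t)^\top\dot\eta(u_{\xi g,k}+t)\,dt.$$
The substitution $(\xi,j,g,k)\mapsto(\xi g,k,g^{-1},j)$ permutes the terms and changes their signs. The sum is therefore zero, and (6) applies.

On the interval labeled $(\xi,j)$ we have $\dot p_u=\dot\zeta_r(t)\,\xi e^{\zeta_r(t)J_j}a_j$. By (8) and continuity on $\mathcal O$,
$$I(u)=\dot\zeta_r(t)^2\|a_j\|^2,\qquad \int q_u^2/p_u=\dot\zeta_r(t)^2\{\|q_{\xi j}\|^2+o(1)\},$$
uniformly in $t$ as $r\to\infty$. The contribution of the rest of $[0,1]$ does not depend on $r$. By (11), the right side of (6) is less than $\kappa$ for large $r$. ∎

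### 4.2. Evaluating the projection

For a multi-index $\alpha$, write $x^\alpha$ for the function $P^\alpha\varphi=H_\alpha\varphi$, and extend this notation linearly to polynomials in $x$. The $x^\alpha$ with $\alpha\ne0$ form an orthogonal basis of $\mathcal H$, with $\|x^\alpha\|^2=\alpha!$.

In this notation $P_j$ is multiplication by $x_j$. By the Hermite recurrence, multiplication by $y_k$ is $x_k+\partial_k$, where $\partial_k=\partial/\partial x_k$. Hence the word $L_{jk}=E_{jk}-P_jP_k$ and its reversal act as
$$L_{jk}=x_j\partial_k,\qquad L_{jk}^\vee=-x_j(2x_k+\partial_k).\tag{12}$$

For $s\ge2$, let $\beta=(1,0,\dots,0,1)$ and $a=x^\beta=E_{s1}\varphi$. By (12), each of the following words annihilates $a$:
$$D_0=L_{11}-1,\qquad D_k=P_kL_{sk}-\beta_kP_s\quad(1\le k<s),\qquad D_s=L_{ss}-L_{11}.$$
All but $D_0$ are words over $G_1$. We say that $\rho\in\mathcal H$ *satisfies* $D_k$ if $\langle\rho,D_k^\vee Q\rangle=0$ for every polynomial $Q$ divisible by $x_1$.

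**Lemma 4.3.** *Let $s\ge2$. Then $\langle\rho,a\rangle^2\le\kappa\|\rho\|^2$ in each of the following cases:*

*(1) $\rho$ satisfies $D_1,\dots,D_{s-1}$, and $\kappa=(3/4)^{(s+1)/2}$;*

*(2) $\rho$ satisfies $D_1,\dots,D_s$, and $\kappa=(3/4)^{s/2+2}$;*

*(3) $\rho$ satisfies $D_0$ and $D_1$, and $\kappa=0$.*

*Proof.* Let $R_k=2x_k^2+x_k\partial_k+\beta_k+1$. By (12),
$$D_0^\vee=1-R_1,\qquad D_k^\vee=x_sR_k\quad(1\le k<s),\qquad D_s^\vee=R_1-R_s.$$
In case (3), $\langle\rho,a\rangle=\langle\rho,R_1a\rangle=\langle\rho,D_1^\vee x_1\rangle=0$.

Let $s'=s-1$ in case (1) and $s'=s$ in case (2). Then $\langle\rho,R_kx^\alpha\rangle=0$ whenever $k\le s'$ and $x_1x_s$ divides $x^\alpha$. That is,
$$\langle\rho,x_k^2x^\alpha\rangle=-\tfrac12(\alpha_k+\beta_k+1)\langle\rho,x^\alpha\rangle.$$
Iterate this relation starting from $\alpha=\beta$, and apply Bessel's inequality. With $(t)_r=t(t+1)\cdots(t+r-1)$, we get
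$$\|\rho\|^2\ge\langle\rho,a\rangle^2\prod_{k=1}^{s'}\sum_{r\ge0}\frac{\{(\beta_k+\frac12)_r\}^2}{(\beta_k+2r)!}.$$
For $\beta_k\in\{0,1\}$ we have $(\beta_k+2r)!=4^rr!\,(\beta_k+\frac12)_r$. The $k$th sum is therefore the binomial series of $(1-\frac14)^{-\beta_k-1/2}$. The numbers $\beta_k+\frac12$ add up to $(s+1)/2$ in case (1) and to $s/2+2$ in case (2). ∎

**Theorem 4.1.** *For a class of models satisfying (C1) and (C2), let $\kappa^*$ be the infimum over the class of $\sup_fe(f)$.*

*(1) For all models with $s=1$, $\kappa^*=\kappa_1$.*

*(2) For all models with a given $s\ge2$ and constant $\det\Sigma(u)$, $\kappa^*=(3/4)^{s/2+2}$.*

*(3) For all models with a given $s\ge2$, $\kappa^*=0$.*

*The three values are unchanged if $X$ is required to be uniform on the unit square.*

*Proof.* Theorem 3.1 shows that $\kappa^*$ is at least the stated value. For the opposite inequalities we use Lemma 4.2, noting that $\|\Pi\mathbf a\|$ is the norm of the functional $\langle\cdot,\mathbf a\rangle$ on $\mathcal N$.

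(2) and (3). Take $G'=G_1$ and $G'=G$, respectively. Let $J_1=E_{s1}$ and $J_2=\delta P_1$ with $\delta>0$, so that $\mathbf a=(a,\delta x_1)$. Let $\boldsymbol\rho=(\rho_1,\rho_2)\in\mathcal N$, and suppose $D_k$ is a word over $G'$. Applying (9) to $M=D_k^\vee P^\alpha$ gives
$$\delta\langle\rho_1,D_k^\vee x^\alpha x_1\rangle=\pm\langle\rho_2,P^\alpha D_ka\rangle=0.$$
Hence $\rho_1$ satisfies $D_k$. With $\kappa$ as in the corresponding case of Lemma 4.3,
$$|\langle\boldsymbol\rho,\mathbf a\rangle|\le\sqrt\kappa\,\|\rho_1\|+\delta\|\rho_2\|.$$
Thus $\|\Pi\mathbf a\|^2\le\kappa+\delta^2$, while $\|\mathbf a\|\ge1$. Let $\delta\to0$.

(1) Take $G'=G$, $J_1=\sqrt\lambda\,P_1$ and $J_2=\sqrt{(1-\lambda)/2}\,E_{11}$, where $0<\lambda<1$. Then $\mathbf a=(\sqrt\lambda\,x,\sqrt{(1-\lambda)/2}\,x^2)$ has norm one.

The word $D=L_{11}-1$ annihilates $x$, and $D^\vee x^l=-2x^{l+2}-(l+1)x^l$. Let $\boldsymbol\rho\in\mathcal N$. Apply (9) with $j=k=1$, first to $M=D^\vee P_1^{l-1}$ and then to $M=P_1$. This gives
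$$\langle\rho_1,x^{l+2}\rangle=-\tfrac12(l+1)\langle\rho_1,x^l\rangle\quad(l\ge1),\qquad \langle\rho_1,x^2\rangle=0.$$
By (4), there is a number $t$ such that $\langle\rho_1,x^l\rangle=t\sqrt\lambda\,d_l$ for all $l\ge1$. Next, (9) with $j=2$, $k=1$ and $M=P_1^{l-1}$ gives $\langle\rho_2,x^l\rangle=-t\sqrt{(1-\lambda)/2}\,d_{l+1}$. Consequently $\langle\boldsymbol\rho,\mathbf a\rangle=tN_\lambda$ and $\|\boldsymbol\rho\|^2=t^2V_\lambda$, where
$$N_\lambda=\lambda/2+(1-\lambda)/4,\qquad V_\lambda=\lambda b_1+(1-\lambda)b_2.$$
Since $N_1/V_1<1.7<c_0<2.7<N_0/V_0$, we may choose $\lambda$ with $N_\lambda/V_\lambda=c_0$. By (5),
$$\|\Pi\mathbf a\|^2\le N_\lambda^2/V_\lambda=2c_0N_\lambda-c_0^2V_\lambda=\kappa_1.\qquad∎$$

## 5. Weighted ensembles

Theorem 3.1(3) shows that a weight removes the complete failure in Theorem 4.1(3). We now show that no weight removes the exponential loss. The averaging in Lemma 4.2 is no longer enough, because a weight can compensate for an ensemble whose signal grows toward the boundary of $F$. We shall see that high efficiency forces this growth to be exponential, and also forces it to be at most polynomial.

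**Theorem 5.1.** *Let $s\ge2$. With the infimum taken over all models satisfying (C1) and (C2), in all predictor dimensions $p$,*
$$(3/4)^{s/2+3}\le\inf\ \sup_{f,\omega}\ e(f,\omega)\le(3/4)^{(s+1)/2}.$$

*Proof.* The first inequality follows from Theorem 3.1(3). For the second, fix $(3/4)^{(s+1)/2}<e_0<e_1<1$. We construct a model in which $e(f,\omega)\le e_1$ for all $f$ and $\omega$.

*Step 1: constants.* The vectors $a=x_1x_s$ and $b=x_1$ are orthonormal in $\mathcal H$. Choose unit vectors $b=v_0,v_1,\dots,v_{k_0}=a$ in their span with $\|v_k-v_{k-1}\|\le\sqrt{e_0}/4$. Let $\mathcal V$ be the set of these vectors, and put $C_1=4^{k_0}$. Let $\mathcal O_1\subset\mathcal O$ be a symmetric neighborhood of the identity in $G$ on which $\|ga-a\|\le\sqrt{e_0}/4$.

Write $y=(y',y_s)$. Let $G_0$ be the Heisenberg group of maps
$$(y',y_s)\mapsto(y'+t_1,\ y_s+t_2^\top y'+t_3).$$
Then $D_1,\dots,D_{s-1}$ are words over $G_0$. By Lemma 4.3(1), the distance from $a$ to the span of the vectors $D_k^\vee P^\alpha b$, $1\le k<s$, is less than $\sqrt{e_0}$. Every vector in that span has the form $Mb$ with $M^\vee a=0$. By Lemma 4.1 there are a finite symmetric set $S\subset G_0\cap\mathcal O$ containing the identity, numbers $c(g)$ and $\gamma>0$ such that
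$$\Big\|a+\sum_{g\in S}c(g)gb\Big\|+C_1\Big\|\sum_{g\in S}c(g)g^{-1}a\Big\|\le(1-2\gamma)\sqrt{e_0}.\tag{13}$$

Let $S^r$ be the set of products of $r$ elements of $S$. The parameters $(t_1,t_2,t_3)$ of such a product are integer combinations of finitely many fixed numbers, with coefficients $O(r^2)$. Hence $|S^r|$ grows at most polynomially.

Choose $t<1$ so that $g_0=\operatorname{diag}(t,\dots,t,t^2)\in\mathcal O_1$. The map $\xi\mapsto g_0\xi g_0^{-1}$ multiplies $t_1,t_2,t_3$ by $t,t,t^2$. After $O(\log r)$ applications it sends $S^r$ into $\mathcal O_1$. So each element of $S^r$ is a product of $O(\log r)$ elements of $\mathcal O_1$.

Let $r_0$ be a large integer, specified at the end. Fix one such factorization for each element of $S^{r_0}$. Let $F$ be the finite set of all their partial products, including the identity and the full products.

*Step 2: the model.* For $v\in\mathcal V$, let $J_v$ be the linear combination of $E_{s1}$ and $P_1$ with $J_v\varphi=v$. Choose disjoint closed intervals $\Omega_{\xi v}\subset[0,1]$ for $(\xi,v)\in F\times\mathcal V$. Choose a smooth family of normal densities such that
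$$p_u=\xi e^{\delta uJ_v}\varphi\quad\text{for }u\in\Omega_{\xi v},$$
where $\delta>0$ is small. On these intervals $I(u)=\delta^2$.

Let $X=(U,Z^\top)^\top$ with $U$ uniform on $[0,1]$. The vector $Z$ has one component $\sigma_{\xi v}(U)Z'_{\xi v}$ for each pair $(\xi,v)$. Here the $Z'_{\xi v}$ are standardized uniform variables, independent of each other and of $U$. The smooth positive function $\sigma_{\xi v}$ is chosen so that the complement of $\Omega_{\xi v}$ contributes at most the fraction $e_1-e_0$ of $\int\sigma_{\xi v}^2I$. Conditions (C1) and (C2) hold.

The matrices $A$, $B$ and $\mathcal I$ are diagonal. By the Cauchy–Schwarz inequality, with $0/0=0$,
$$e(f,\omega)\le\int\sigma_{\xi v}^2N^2/V\Big/\int\sigma_{\xi v}^2I\quad\text{for every }(\xi,v).$$
Suppose that $e(f,\omega)>e_1$. Since $N^2\le VI$, each $\Omega_{\xi v}$ must contain a point $u$ with $N^2>e_0VI$. At that point put $z_{\xi v}=\dot\eta(u)/\delta$. Then $z_{\xi v}\neq0$ and $V(u)\le\delta^2|z_{\xi v}|^4/e_0$.

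Consider finitely many coefficients $\lambda_{gv'}$, with $g\in\mathcal O$, $\xi g\in F$ and $v'\in\mathcal V$. By (7), (8) and the Cauchy–Schwarz inequality,
$$\Big|z_{\xi v}^\top\sum\lambda_{gv'}z_{\xi g,v'}\Big|\le e_0^{-1/2}|z_{\xi v}|^2\Big\{\Big\|\sum\lambda_{gv'}gv'\Big\|+o(1)\Big\}.\tag{14}$$
The remainder tends to zero with $\delta$, uniformly in $f$, $\omega$ and the selected points. We use (14) for only finitely many combinations, all determined in Step 1. We can therefore fix $\delta$ so small that the remainders are absorbed in the estimates below.

*Step 3: polynomial growth.* If $\|gv'-v\|\le\sqrt{e_0}/4$, then (14) gives
$$|z_{\xi v}^\top(z_{\xi g,v'}-z_{\xi v})|\le|z_{\xi v}|^2/2,\quad\text{and hence}\quad |z_{\xi v}|\le2|z_{\xi g,v'}|.$$
Applied along $v_0,\dots,v_{k_0}$, this gives $|z_{\xi b}|^2\le C_1|z_{\xi a}|^2$. Applied along the factorization of $\xi\in S^{r_0}$, from $\xi$ back to the identity, it bounds $|z_{\xi a}|/|z_{\mathrm{id},a}|$ by a fixed power of $r_0$. Put $\Phi(r)=\sum_{\xi\in S^r}|z_{\xi a}|^2$. Then
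$$\Phi(r_0)\le r_0^{C_2}\,\Phi(0),\tag{15}$$
where $C_2$ depends only on $S$ and $\mathcal O_1$.

*Step 4: exponential growth.* For $0\le r<r_0$,
$$\Phi(r+1)=\sum_{\xi\in S^{r+1}}\Big\{z_{\xi a}^\top\Big(z_{\xi a}+\sum_{g\in S:\,\xi g\in S^{r+1}}c(g)z_{\xi g,b}\Big)-z_{\xi b}^\top\sum_{g\in S:\,\xi g^{-1}\in S^{r+1}}c(g)z_{\xi g^{-1},a}\Big\},$$
because the two double sums cancel.

If $\xi\in S^r$, the inner sums run over all of $S$. By (13), (14) and the bound $|z_{\xi b}|^2\le C_1|z_{\xi a}|^2$, the term in braces is then at most $(1-\gamma)|z_{\xi a}|^2$. For the remaining $\xi$, the same argument bounds it by $C_3|z_{\xi a}|^2$, where $C_3$ depends only on $S$, $c$, $C_1$ and $e_0$. Therefore
$$\Phi(r)\le\Phi(r+1)\le(1-\gamma)\Phi(r)+C_3\{\Phi(r+1)-\Phi(r)\}.$$
It follows that $\Phi(r_0)\ge(1+\gamma/C_3)^{r_0}\Phi(0)$, and $\Phi(0)>0$.

None of $\gamma$, $C_2$ and $C_3$ depends on $r_0$. If $r_0$ is chosen so that $(1+\gamma/C_3)^{r_0}>r_0^{C_2}$, we have a contradiction with (15). ∎

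## 6. Discussion

For conditionally normal single-index models, Theorems 3.1 and 4.1 give a worst-case answer to the question of which family to use. No family improves on characteristic functions with suitably spread frequencies, even if it is selected with knowledge of the model. The form of the optimal frequency law depends only on the class of models, although the values of $\tau$ and $m$ needed to approach the limit depend on the model. The remaining gap to the information bound comes from using one ensemble at all values of the index. The matrix weights in Section 2 close it.

These are worst-case statements. In the least favorable models the conditional mean and covariance oscillate and range over large sets, and the loss in a particular application may be much smaller. Example 4.1 shows that some loss already occurs in a very simple model. The theorems do not cover transformations learned from the sample or changing with $n$.

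Three questions remain. We have not determined the exact constant for weighted ensembles; the two bounds in Theorem 5.1 differ by the factor $(4/3)^{5/2}\approx2.05$. The upper bound in that theorem uses many predictors whose conditional variances depend on the index, and we do not know whether it holds for a fixed design. Finally, the exact constants for higher structural dimensions are unknown.
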